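# The Exact Threshold for Matroid-Constrained Robust Sensor Selection with Detection Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many targets can be served in robust sensor selection when the selected sensors must be independent in a single matroid and the objectives are probabilities of detection or additive scores. For any matroid and any $\epsilon>0$, we give a randomized polynomial time algorithm, PolarSat, under which each target receives at least $\beta$ times the max-min optimum with probability at least $1-e^{\beta-1}-\epsilon$. The same output distribution works for every $\beta\in(0,1)$. We also prove that, for each such $\beta$, serving a fraction $1-e^{\beta-1}+\epsilon$ of the targets is NP-hard, even for the partition matroids that arise from interference. The fraction guaranteed by MatSat is smaller than this threshold for every $\beta$, and it vanishes once $\beta\ge 1-1/e$. The main tool is a lower-tail inequality for weighted sums over random independent sets.**

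## I. Introduction

A sensor field is often judged by its worst-covered target. Maximizing the minimum of $M$ monotone submodular functions admits no multiplicative approximation unless P = NP [1], so something has to be relaxed. SATURATE [1] uses extra sensors, and its extension to matroids [2] returns a union of several independent sets. Neither option is available in an active sonar array, where the constraint records which buoys interfere.

Powers, Bilmes, Krout and Atlas [3] keep the constraint and give up on some of the targets. Their algorithm, MatSat, brings a fraction

$$\frac{\alpha-\beta}{1-\beta} \tag{1}$$

of the objectives to $\beta$ times the max-min optimum. Here $\alpha$ is the approximation ratio for one submodular function: over a matroid it is $1/2$ for the greedy algorithm and $1-1/e$ at best [4], [5]. Cotter et al. [6] carried guarantees of this kind over to submodular groupings. Other work treats a constant number of objectives [7], or a smoothed quantile under a cardinality constraint [8]. To our knowledge, (1) is the best published fraction for a matroid and an unrestricted number of targets, even for the probability of detection objective that motivated it. In particular, it leaves open whether any constant fraction of the targets can be brought to 90% of the optimum.

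This paper finds the best possible fraction for that objective, and for additive objectives, under one matroid constraint. At every level $\beta\in(0,1)$ it is

$$\gamma(\beta)=1-e^{\beta-1}. \tag{2}$$

Theorem 1 attains (2) up to an arbitrary $\epsilon$ on every matroid, and Theorem 3 shows that exceeding it by $\epsilon$ is NP-hard. Unlike (1), our guarantee uses the form of the objectives and is not claimed for all submodular functions.

The difficulty is that the number of targets reaching a level is not submodular, so rounding theorems that preserve submodular expectations [4], [7] do not apply to it. We need instead a lower-tail bound that is exact even for small deviations below the mean. The closest earlier result is Dance's inequality [9]: a sum of *independent* $[0,1]$-valued variables with mean $\lambda$ is at most $1$ with probability at most $\max\{1+\lambda,e\}e^{-\lambda}$. That is enough when one sensor is chosen independently from each group, but a general matroid allows no such rounding. Theorem 2 provides the bound for dependent choices. It needs one side condition, which can be written into a linear program at no loss.

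Section II describes the rounding step and Section III sets up the sonar problem. Section IV presents and analyzes the algorithm, and Section V proves that it is optimal.

## II. Matroids and Polar Rounding

Let $(V,\mathcal I)$ be a matroid on $n$ elements, given by an independence oracle. We delete the elements that lie in no independent set. Let $Q\subseteq[0,1]^V$ be the convex hull of the indicator vectors of the independent sets. For a vector $w$ we write $w(S)=\sum_{j\in S}w_j$, and we abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

Let $S$ be a random set with marginals $x_j=\Pr[j\in S]$. Elements with $x_j=0$ are ignored. We call $S$ a *one-swap set* if, for every $j$, there is a random set $S^j$ on the same probability space such that:

1) $S^j$ is distributed as $S$ conditioned on $j\in S$;
2) if $j\in S$, then $S^j=S$;
3) if $j\notin S$, then $S^j$ is $S+j$ with at most one element of $S$ removed.

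This is a coupling of the kind used in the Stein–Chen method [10], and it implies the weak negative regression property of Qiu and Singla [11].

Two operations preserve the property. The first is *restriction* to a subset $U$ of the ground set, for which we use $S^j\cap U$. The second is *splitting*: each element has two copies, and an independent coin, with any bias, decides which copy represents it. For a copy $j'$ of $j$, we take $S^j$, represent $j$ by $j'$, and keep all other coins.

To obtain one-swap sets we use the Wachspress coordinates of a point $x$ in the interior of $Q$. These are classical barycentric coordinates, given by volumes in the polar body [12], [13]. Define

$$N(\xi)=\max_{I\in\mathcal I}\xi(I)-\langle \xi,x\rangle,\qquad K=\{\xi\in\mathbb R^V: N(\xi)\le1\}.$$

**Algorithm 1** PolarRound $(x)$

1: Draw $\xi$ uniformly from $K$
2: **return** the independent set $B$ maximizing $\xi(B)$, found greedily

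The maximizer is almost surely unique. We include a proof of the one fact about this distribution that we use.

**Lemma 1.** *The output of PolarRound is a one-swap set with marginals $x$.*

***Proof*** The output depends only on the direction of $\xi$, and $N$ is positively homogeneous. We may therefore draw $\xi$ with density proportional to $e^{-N(\xi)}$, which gives the same distribution of directions.

Fix $j$ and condition on the other coordinates of $\xi$. Let $A^0$ and $A^1$ be the greedy solutions in the matroids obtained by deleting and by contracting $j$. A set has the same rank in these two matroids unless it spans $j$, in which case its rank in the contraction is one less. The two greedy runs thus differ only at the step, if any, at which the scanned elements first span $j$. Hence $A^1\subseteq A^0$ and $|A^0\setminus A^1|\le1$.

Put $\theta=\xi(A^0)-\xi(A^1)$. Then $B=A^0$ when $\xi_j<\theta$, and $B=A^1+j$ when $\xi_j>\theta$. The conditional density of $\xi_j$ is proportional to

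$$\exp\big(x_j(\xi_j-\theta)-\max\{\xi_j-\theta,0\}\big).$$

This function has mass $1/x_j$ below $\theta$ and mass $1/(1-x_j)$ above it. So $j\in B$ has conditional probability $x_j$, and this event is independent of the other coordinates. It follows that $B^j=A^1+j$ has all three required properties. ∎

## III. Application to Ping Sequence Optimization

We follow the model of [3]. The ground set $V$ consists of buoys, and buoy $j$ detects target $i$ with probability $P_{ij}\in[0,1)$. The *detection objective* of target $i\in\{1,\dots,M\}$ is

$$f_i(B)=1-\prod_{j\in B}(1-P_{ij}). \tag{3}$$

We also consider *additive objectives* $f_i(B)=\sum_{j\in B}a_{ij}$ with $a_{ij}\ge0$. All input numbers are rational. The benchmark is the worst-case optimum

$$\mathrm{OPT}=\max_{B\in\mathcal I}\min_i f_i(B). \tag{4}$$

Both kinds of objective have the form $f_i(B)=\varphi(a_i(B))$, where $\varphi$ is increasing and concave with $\varphi(0)=0$. In the additive case $\varphi$ is the identity. For (3), take $a_{ij}=-\ln(1-P_{ij})$ and $\varphi(s)=1-e^{-s}$.

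When the buoys fall into groups and interference occurs exactly within groups, the feasible sets form a partition matroid. A limit on the total number of active buoys gives a truncation of it, which is again a matroid. Interference patterns that require an intersection of several matroids are outside our scope.

An entire ping sequence, planned in advance, is an instance of the same problem. The ground set then consists of pairs of a buoy and a time step, the matroid is the direct sum over time steps, and (3) is the cumulative probability of detection.

## IV. Polar Saturate (PolarSat)

Like MatSat, our algorithm searches over a saturation level $c$. It tests each level with a linear program. Fix an accuracy $\delta>0$, put $\tau=\varphi^{-1}(c)$, and compute rational weights $w_{ij}\in[0,1]$ with

$$\min\{1,a_{ij}/\tau\}\le w_{ij}\le\min\{1,a_{ij}/\tau\}+\delta/n. \tag{5}$$

Call $j$ *heavy* for target $i$ if $w_{ij}>1/2$, and let $H_i$ be the set of such elements. Any two heavy elements meet the demand of the target even if each is counted as only $1/2$. We may therefore count at most one heavy element at its full weight. The variables $y_{ij}$, $j\in H_i$, record which one. The program $\mathrm{LP}(c)$ asks for $x\in Q$ and $0\le y_{ij}\le x_j$ such that, for every $i$,

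$$\sum_{j\in H_i}y_{ij}\le1,\qquad \sum_{j\in V}x_j\min\{w_{ij},\tfrac12\}+\sum_{j\in H_i}y_{ij}\big(w_{ij}-\tfrac12\big)\ge1. \tag{6}$$

**Algorithm 2** PolarSat $(f_1,\dots,f_M,\epsilon)$

1: $\delta\leftarrow\epsilon/4$; **if** $\min_i f_i(V)=0$ **then return** $\emptyset$
2: $c_0\leftarrow$ the smallest positive value $f_i(\{j\})$
3: Solve $\mathrm{LP}(c)$ for each $c=c_0(1+\delta)^k\le\min_i f_i(V)$, $k=0,1,\dots$
4: **if** none is feasible **then return** $\emptyset$
5: $(x,y)\leftarrow$ a solution for the largest feasible $c$
6: $x'\leftarrow(1-\delta)x+\frac{\delta}{2n}\mathbf 1$
7: **return** PolarRound $(x')$, sampled to within total variation distance $\delta$

**Theorem 1.** *Let $(V,\mathcal I)$ be any matroid, let $f_1,\dots,f_M$ be detection objectives or additive objectives, and let $\epsilon\in(0,1)$. PolarSat runs in time polynomial in the input size and $1/\epsilon$. It returns a set $B\in\mathcal I$ such that, for every target $i$ and every $\beta\in(0,1)$,*

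$$\Pr\big[f_i(B)\ge\beta\cdot\mathrm{OPT}\big]\ \ge\ 1-e^{\beta-1}-\epsilon .$$

*For any given $\beta$, repeating the last step $O(\epsilon^{-1}\log(1/\eta))$ times yields, with probability at least $1-\eta$, one independent set that brings a fraction at least $1-e^{\beta-1}-2\epsilon$ of the targets to $\beta\cdot\mathrm{OPT}$.*

The theorem rests on the following inequality.

**Theorem 2.** *Let $S$ be a one-swap set with marginals $x$, let $w_j\in[0,1]$, and let $0<\beta\le m\le1$. Suppose that $\sum_j x_jw_j\ge m$ and*

$$\sum_{j:\,w_j>1/2}x_j\le1. \tag{7}$$

*Then $\Pr[w(S)<\beta]\le e^{\beta-m}$.*

We first treat the main case, in which no element reaches the level by itself.

**Lemma 2.** *Let $S$ be a one-swap set with marginals $x$, and let $0<\beta\le\mu\le1$. Suppose that $0\le w_j<\beta$ for all $j$, that $\sum_jx_jw_j\ge\mu$, and that (7) holds. Then $\Pr[w(S)\ge\beta]\ge\mu-\beta$.*

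***Proof*** Call a set $T$ *good* if $w(T)\ge\beta$ and *bad* otherwise. We will assign a credit $k_j(T)$ to each element $j$ of each set $T$. Write $C(T)=\sum_{j\in T}k_j(T)$ and

$$\Delta=\sum_j x_j\,k_j(S^j)-C(S).$$

Property 1) gives $\mathbb E[\Delta]=0$ for any choice of credits. We will choose them so that, pointwise,

$$\Delta\ \ge\ \mu-\beta-\mathbf 1[S\text{ is good}]. \tag{8}$$

Taking expectations in (8) proves the lemma.

*The credits.* Let $z_j=\max\{w_j-\frac12,0\}$, and call $j$ heavy if $z_j>0$. Order the elements by weight, breaking ties in a fixed way. For a set $T$, let $z'(T)\ge z''(T)$ be the values of $z$ on its heaviest and second heaviest elements, with missing values read as $0$.

The *depth* $d(T)$ is the least number of elements whose removal makes $T$ bad. It is attained by removing the heaviest elements. Depth is nondecreasing in $T$, and removing one element lowers it by at most one. For good $T$, define

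$$h(T)=\begin{cases}\frac12-z''(T), & d(T)=1,\\[2pt] \min\{\frac14,\ \frac12-z''(T)\}, & d(T)=2,\\[2pt] 0,& d(T)\ge3.\end{cases}$$

Then $0\le h\le\frac12$, and $h$ does not increase when a good set is enlarged. For $j\in T$, define

$$k_j(T)=\begin{cases}w_j\,h(T-j), & T-j\text{ good},\\[2pt] \min\{w_j,\frac12\}+\mathrm{bonus}_j(T), & T-j\text{ bad}.\end{cases}$$

The bonus equals $z'(T)-z''(T)$ if $T$ is good and $j$ is its heaviest element. It is $0$ otherwise. Below we repeatedly use the inclusion $S^j-j\subseteq S$.

*Bad sets.* Suppose $S$ is bad, and put $\sigma=\beta-w(S)>0$ and $z=z'(S)$. Since $\beta\le1$, the set $S$ has at most one heavy element. Hence $C(S)=w(S)-z$.

Each set $S^j-j$ is bad, so $k_j(S^j)\ge w_j-z_j$. In particular, an element that is not heavy receives at least $w_j$. We claim that a heavy element receives

$$k_j(S^j)\ge w_j-(z+\sigma). \tag{9}$$

This is immediate if $z_j\le z+\sigma$. Suppose instead that $z_j>z+\sigma$. Then $j\notin S$, and in passing to $S^j$ we lose at most one element, of weight at most $\frac12+z$. Therefore

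$$w(S^j)\ge w(S)+z_j-z>\beta .$$

So $S^j$ is good, $j$ is its heaviest element, and $z''(S^j)\le z$. Including the bonus, $k_j(S^j)\ge\frac12+z_j-z=w_j-z$. This proves (9).

Combining (9) with (7) gives

$$\Delta\ge\mu-(z+\sigma)-(w(S)-z)=\mu-\beta,$$

which is (8) for bad sets.

*Good sets.* Suppose $S$ is good. We first note that $k_j(S^j)\ge w_jh(S)$ for every $j$. If $S^j-j$ is good, this holds because $h(S^j-j)\ge h(S)$. If it is bad, it holds because $\min\{w_j,\frac12\}\ge w_j/2$. Thus

$$\sum_jx_jk_j(S^j)\ge\mu\,h(S). \tag{10}$$

Next we show that

$$C(S)\le\beta+h(S). \tag{11}$$

All weights are below $\beta$, so $S$ has at least two elements. Let $p$ and $q$ be its heaviest and second heaviest, and write $z''=z''(S)=z_q$.

- *Depth 1.* The set $S-p$ is bad, and $k_p(S)=w_p-z''$. If $S-q$ is good, then $S-j$ is good for every $j\ne p$. These elements have total weight below $\beta\le1$, and each receives at most half its weight. So $C(S)\le\beta-z''+\frac12$. If $S-q$ is bad, then $w(S-q)<\beta$ and $k_q(S)\le\frac12$. Every element other than $p$ and $q$ receives at most its weight, so $C(S)\le w(S-q)-z''+\frac12\le\beta-z''+\frac12$. In both cases (11) holds.

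- *Depth 2.* Every set $S-j$ is good. The elements $p$ and $q$ receive at most half their weights, where $w_p<\beta$ and $w_q\le\frac12+z''$. The other elements have total weight below $\beta$. Removing one of them leaves $z''$ unchanged, so each receives at most $\frac12-z''$ times its weight. Hence
$$C(S)\le\tfrac12\big(\beta+\tfrac12+z''\big)+\beta\big(\tfrac12-z''\big)=\beta+\tfrac14-z''\big(\beta-\tfrac12\big).$$
Either $z''=0$ or $z''<\beta-\frac12$, so $C(S)\le\beta+\frac14-(z'')^2$. Finally, $\frac14-(z'')^2\le\min\{\frac14,\frac12-z''\}=h(S)$, because $(z''-\frac12)^2\ge0$.

- *Depth 3.* Every set $S-j$ has depth at least $2$, so $C(S)\le w(S)/4$. Removing three elements makes $S$ bad, so $w(S)<4\beta$ and $C(S)<\beta$.

- *Depth at least 4.* All credits are zero.

This proves (11). Together with (10), it gives

$$\Delta\ge-\beta-(1-\mu)h(S)\ge\mu-\beta-1,$$

which is (8) for good sets. ∎

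***Proof of Theorem 2*** Let $D=\{j:w_j\ge\beta\}$ and $b=\sum_{j\in D}x_j$.

Let $\mathcal A$ be a family of sets that is closed under taking subsets, and in which membership does not depend on the element $j$. Since $S^j-j\subseteq S$,

$$\Pr[S\in\mathcal A,\ j\in S]=x_j\Pr[S^j\in\mathcal A]\ge x_j\Pr[S\in\mathcal A].$$

Hence $\Pr[S\in\mathcal A,\ j\notin S]\le(1-x_j)\Pr[S\in\mathcal A]$. Start from the family $\{T:w(T\setminus D)<\beta\}$ and exclude the elements of $D$ one at a time. This gives

$$\Pr[w(S)<\beta]\le e^{-b}\,\Pr[w(S\setminus D)<\beta]. \tag{12}$$

Put $\mu=m-b$. If $\mu\le\beta$, then $e^{-b}\le e^{\beta-m}$ and we are done. Otherwise apply Lemma 2 to the restriction $S\setminus D$, whose mean weight is at least $\mu$ because all weights are at most $1$. The right side of (12) is then at most

$$e^{-b}\big(1-(\mu-\beta)\big)\le e^{-b-\mu+\beta}=e^{\beta-m}.\qquad ∎$$

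***Proof of Theorem 1*** We begin with the running time. The number of levels in line 3 is polynomial, and each program is solved by the ellipsoid method with a separation oracle for $Q$ [14]. Every singleton is independent, so $Q$ contains $[0,1/n]^V$. It therefore contains the cube of half-width $\delta/(2n)$ centered at $x'$. For this point,

$$\tfrac{\delta}{2n}\|\xi\|_1\le N(\xi)\le\|\xi\|_1 .$$

So $K$ lies between two known concentric balls whose radii have a polynomial ratio, and the greedy algorithm tests membership in $K$. Such a convex body can be sampled to within total variation distance $\delta$ in polynomial time [15].

For the guarantee we may assume $\mathrm{OPT}>0$, which implies $\mathrm{OPT}\ge c_0$. Let $O$ attain (4) and consider a level $c\le\mathrm{OPT}$. By (5), $w_i(O)\ge1$ for every $i$. Let $x$ be the indicator vector of $O$. Set $y_{ij}=1$ for one $j\in O\cap H_i$ if there is one, and set all other $y_{ij}$ to $0$. If $|O\cap H_i|\le1$, the left side of the second constraint in (6) equals $w_i(O)$. If $|O\cap H_i|\ge2$, its first sum is already at least $1$. So $\mathrm{LP}(c)$ is feasible, and the level chosen in line 5 satisfies $(1+\delta)c\ge\mathrm{OPT}$.

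Fix $i$ and $\beta$. If $\beta>1-3\delta$, then $1-e^{\beta-1}<\epsilon$ and there is nothing to prove. So assume $\beta+2\delta\le1-\delta$.

Let $B$ be an exact sample from PolarRound $(x')$. For the analysis only, split each $j\in H_i$ into two copies. With probability $(1-\delta)y_{ij}/x'_j$ it is represented by a copy of weight $w_{ij}$, and otherwise by a copy of weight $\frac12$. By Lemma 1 the result is a one-swap set, and its weight is at most $w_i(B)$. By (6), it satisfies (7) and has mean weight at least $1-\delta$. Theorem 2 at level $\beta+2\delta$ gives

$$\Pr[w_i(B)<\beta+2\delta]\le e^{\beta-1+3\delta}\le e^{\beta-1}+3\delta .$$

If $w_i(B)\ge\beta+2\delta$, then $a_i(B)\ge(\beta+\delta)\tau$ by (5). Concavity of $\varphi$ then yields

$$f_i(B)\ge(\beta+\delta)c\ge\beta(1+\delta)c\ge\beta\cdot\mathrm{OPT}.$$

Approximate sampling costs a further $\delta$ in probability, for a total loss of $4\delta=\epsilon$.

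Finally, let $Z$ be the fraction of targets with $f_i(B)\ge(\beta+\delta)c$, a quantity the algorithm can compute. We have shown that $\mathbb E[Z]\ge\gamma(\beta)-\epsilon$. Since $0\le Z\le1$, each sample has $Z\ge\gamma(\beta)-2\epsilon$ with probability at least $\epsilon$. Keeping the sample with the largest $Z$ proves the last claim. ∎

## V. Comparison and Optimality

Table I compares the guarantees. With $\alpha=1-1/e$, the bound (1) equals $1-e^{-1}/(1-\beta)$, whereas (2) equals $1-e^{-1}e^{\beta}$. Since $e^\beta<1/(1-\beta)$, the new bound is larger at every level.

| Level $\beta$ | 0.25 | 0.50 | 0.60 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| MatSat, $\alpha=1/2$ | 0.333 | 0 | 0 | 0 | 0 |
| MatSat, $\alpha=1-1/e$ | 0.509 | 0.264 | 0.080 | 0 | 0 |
| **PolarSat** | **0.528** | **0.393** | **0.330** | **0.221** | **0.095** |

TABLE I: Guaranteed fraction of targets at $\beta\cdot\mathrm{OPT}$, up to $\epsilon$, for detection objectives and one matroid.

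The last row cannot be improved. Our reduction follows the scheme of Feige [5], also used for multi-coverage in [16]. Its gadget lets a target be served either by one strong sensor or by many weak ones.

**Theorem 3.** *Fix $\beta\in(0,1)$ and $\epsilon>0$. Unless P = NP, no polynomial time algorithm always finds an independent set that brings a fraction $1-e^{\beta-1}+\epsilon$ of the targets to $\beta\cdot\mathrm{OPT}$. This holds for detection objectives and for additive objectives, even when the matroid allows one sensor from each of a family of disjoint groups. Unless NP = RP, it also holds for randomized algorithms, in expectation or with constant success probability.*

***Proof*** A Label Cover instance consists of a bipartite graph on $L\cup R$, in which all vertices of $R$ have the same degree, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge $uv$. A labeling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For every $\rho>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish two cases [5], [17]. In the *yes* case, some labeling satisfies every edge. In the *no* case, every labeling satisfies at most a fraction $\rho$ of the edges.

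Choose rational numbers $0<\zeta<\min\{\epsilon/6,\beta/4\}$ and $r\in[\beta-3\zeta,\beta-2\zeta]$. Then $1-e^{r-1}<\gamma(\beta)+\epsilon/2$. We can therefore choose a large integer $t\ge2$, and then a small $\rho$, such that

$$1-\Big(1-\frac{1-r}{t}\Big)^t+\frac1{4t\zeta^2}+t^2\rho<\gamma(\beta)+\frac\epsilon2. \tag{13}$$

The sensors are the pairs $(u,\sigma)\in L\times\Sigma$. Two sensors interfere exactly when they share $u$. A target is generated as follows:

1) Choose $v\in R$ uniformly, and choose neighbors $u_1,\dots,u_t$ of $v$ uniformly and independently.
2) Independently for each label $\lambda\in\Gamma$, choose a vector $g^\lambda\in[0,1]^t$. With probability $r$ it is $(1/t,\dots,1/t)$. Otherwise it is a uniformly random standard basis vector.
3) Give sensor $(u,\sigma)$ the score $\sum_{s:\,u_s=u}g_s^{\pi_{uv}(\sigma)}$, which lies in $[0,1]$.

The parameters $t$, $r$ and $|\Gamma|$ are constants. We can thus list all outcomes in polynomial time, with multiplicities proportional to their probabilities. These are the targets, and $a_{ij}$ denotes their scores. A maximal independent set $B$ is a labeling $\ell$ of $L$, and

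$$a_i(B)=\sum_{s=1}^t g_s^{\lambda_s},\qquad\lambda_s=\pi_{u_sv}(\ell(u_s)). \tag{14}$$

In the yes case, a satisfying labeling makes all the $\lambda_s$ equal. Every vector $g^\lambda$ has coordinate sum $1$, so $a_i(B)=1$ for every target.

In the no case, fix an independent set $B$. By monotonicity we may assume it is maximal. Let $p_v(\lambda)$ be the fraction of neighbors of $v$ whose label projects to $\lambda$. For $s\ne s'$,

$$\Pr[\lambda_s=\lambda_{s'}]=\mathbb E_v\sum_\lambda p_v(\lambda)^2\le\mathbb E_v\max_\lambda p_v(\lambda)\le\rho .$$

So the labels $\lambda_1,\dots,\lambda_t$ are distinct except with probability at most $t^2\rho$. Condition on any outcome of step 1) for which they are distinct. The terms of (14) are then independent. Each equals $1$ with probability $(1-r)/t$, equals $1/t$ with probability $r$, and is $0$ otherwise.

For $a_i(B)\ge\beta-\zeta$ to hold, either some term equals $1$, or at least $(r+\zeta)t$ terms equal $1/t$. By Chebyshev's inequality, the second event has probability at most $1/(4t\zeta^2)$. By (13), the fraction of targets with $a_i(B)\ge\beta-\zeta$ is less than $\gamma(\beta)+\epsilon/2$.

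For additive objectives, the yes case has $\mathrm{OPT}\ge1$, so $f_i(B)\ge\beta\cdot\mathrm{OPT}$ implies $a_i(B)\ge\beta-\zeta$. For detection objectives, set $P_{ij}=\zeta a_{ij}$. Then

$$1-e^{-\zeta a_i(B)}\le f_i(B)\le\zeta a_i(B).$$

The yes case now has $\mathrm{OPT}\ge1-e^{-\zeta}\ge\zeta(1-\zeta)$, and the same implication holds.

In either setting, an algorithm with the stated guarantee would return, in the yes case, a set with $a_i(B)\ge\beta-\zeta$ for a fraction $\gamma(\beta)+\epsilon$ of the targets. In the no case, every independent set stays below $\gamma(\beta)+\epsilon/2$. Counting these targets would decide Label Cover. A randomized algorithm would reach $\gamma(\beta)+\epsilon/2$ with constant probability in the yes case and never in the no case, giving NP = RP. ∎

## VI. Conclusion

For detection and additive objectives under one matroid constraint, the fraction of targets that can be brought efficiently to $\beta$ times the worst-case optimum has the exact threshold $1-e^{\beta-1}$, assuming NP ≠ RP. PolarSat approaches it at every level with one output distribution and never violates the constraint. In the worst case, general matroids are no harder than the partition matroids of interfering sensor groups. The analysis uses the matroid's exchange structure only through the fact that forcing one sensor into the solution displaces at most one other. Under a general interference pattern a sensor can displace several, and the threshold in that setting is not determined here.

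## References

[1] A. Krause, H.B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *Journal of Machine Learning Research*, vol. 9, pp. 2761–2801, 2008.

[2] A. Torrico, M. Singh, S. Pokutta, N. Haghtalab, J. Naor, and N. Anari, "Structured robust submodular maximization: Offline and online," arXiv:1710.04740.

[3] T. Powers, J. Bilmes, D.W. Krout, and L. Atlas, "Constrained robust submodular sensor selection with applications to multistatic sonar arrays," in *International Conference on Information Fusion*, 2016.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, no. 6, pp. 1740–1766, 2011.

[5] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[6] A. Cotter, M. Milani Fard, S. You, M. Gupta, and J. Bilmes, "Constrained interacting submodular groupings," in *International Conference on Machine Learning*, 2018, pp. 1068–1077.

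[7] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding for matroid polytopes and applications," arXiv:0909.4348.

[8] C. Malherbe and K. Scaman, "Robustness in multi-objective submodular optimization: A quantile approach," in *International Conference on Machine Learning*, 2022, pp. 14871–14886.

[9] C.R. Dance, "An inequality for the sum of independent bounded random variables," *Journal of Theoretical Probability*, 2014; arXiv:1210.6484.

[10] A.D. Barbour, L. Holst, and S. Janson, *Poisson Approximation*, Oxford University Press, 1992.

[11] F.V. Qiu and S. Singla, "Submodular dominance and applications," arXiv:2207.04957.

[12] J. Warren, "Barycentric coordinates for convex polytopes," *Advances in Computational Mathematics*, vol. 6, pp. 97–108, 1996.

[13] T. Ju, S. Schaefer, J. Warren, and M. Desbrun, "A geometric construction of coordinates for convex polyhedra using polar duals," in *Symposium on Geometry Processing*, 2005.

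[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[15] R. Kannan, L. Lovász, and M. Simonovits, "Random walks and an $O^*(n^5)$ volume algorithm for convex bodies," *Random Structures & Algorithms*, vol. 11, no. 1, pp. 1–50, 1997.

[16] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar, "Tight approximation bounds for maximum multi-coverage," arXiv:1905.00640.

[17] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, pp. 763–803, 1998.
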